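# Walking in Circles: Reconstructing Every Labeled Cycle from a Random Walk in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple random walk moves on a cycle with $n$ labeled nodes and reports only the labels it visits. The infinite record is known to determine the labeling up to rotation and reflection. We show how to reconstruct the labeling from a record of subexponential length. For a fixed alphabet and known $n$, our algorithm uses $\exp(n^{1/2+o(1)})$ steps and time on every labeling. It needs neither a marked node nor random labels. The bound drops to $\exp(n^{o(1)})$ when the long repetitions in the labeling have only $n^{o(1)}$ different lengths.

The same bounds hold for the number of backtracking walks whose CRaWl features, with a sufficiently large constant window, distinguish two non-isomorphic rings of length $n$ with bounded side groups. The main tool is a stability theorem that recovers the left-to-right statistics of a word from a walk with no sense of direction.

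## 1 Introduction

Walk-based graph learning relies on long walks to reveal long range structure. In CRaWl (Toenshoff et al., 2021), a walk records node labels, together with identities and adjacencies inside a sliding window. Its authors show that these features determine a connected graph when a covering walk fits into one window. They also suggest that long backtracking walks see global structure through a window of *constant* size, and they leave the quantitative analysis of their example open.

The difficulty behind this question already appears on ring-shaped molecules. A walker that stays in a side group for longer than its window forgets from which side it arrived. It then reads the ring back and forth without knowing where it turns. In its pure form, this is scenery reconstruction on the cycle (Benjamini and Kesten, 1996; Howard, 1996). Finucane et al. (2011) ask how many steps reconstruction takes and whether there is an efficient algorithm. To our knowledge, no bound of the form $2^{o(n)}$ was known for all labelings, even with unlimited computation.

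Our main theorem has two parts: (1) over a fixed alphabet, every labeled cycle of known length $n$ can be reconstructed with $\exp(n^{1/2+o(1)})$ steps and time, and (2) as many backtracking walks suffice for constant-window CRaWl features to distinguish non-isomorphic rings of length $n$ with bounded side groups. The factor $n^{1/2}$ has a single source, the number of different lengths of long repetitions. Without long repetitions, both bounds become $\exp(\exp(O(\sqrt{\log n\log\log n})))$.

The proof has two ingredients. The first *unfolds* the walk. It shows that exponentially weighted counts of ordered subsequences depend stably on the law of the record. These counts measure distances only roughly. The second ingredient combines rough measurements into an exact test for the occurrence of a word, valid at all positions at once. This is why no starting point has to be marked.

### 1.1 Related Work

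Howard (1996) proved that periodic sceneries are determined by the record of a nearest-neighbor walk. Matzinger and Lember (2006) and Finucane et al. (2011) study other step distributions. These are identifiability results. Matzinger and Rolles (2003) reconstruct pieces of a *random* scenery from polynomially many observations. Gross and Grupel (2017) list polynomial-time reconstruction on the cycle as an open question. We do not reach a polynomial bound.

Micali and Zhu (2016) reconstruct balls from anonymous walks, and we use a version of their idea in Observation 2. Kim et al. (2025) prove universality for walk-based networks that remember all visited nodes. Nguyen (2026) reconstructs graphs from walks when the nodes receive many random colors.

Trace reconstruction asks a similar question for random deletions, which preserve the order of the letters. Narayanan and Ren (2021) study its circular version. Burudgunte et al. (2026) obtain a quasipolynomial sample bound for linear strings, and OpenAI (2026) a quasipolynomial algorithm. We share with Burudgunte et al. the plan of multiplying statistics at one scale to obtain statistics at the next. Aperiodic words as sparse markers go back to Robson (1989) and Chase (2021). Lemma 1 adapts the probabilistic polynomials for OR of Tarui (1993) and Aspnes et al. (1994).

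## 2 Method

Throughout, the alphabet $\Sigma$ is fixed, $n$ is large, and
$$M=\big\lceil\exp\sqrt{\log n\log\log n}\,\big\rceil=n^{o(1)}.$$

### 2.1 Random Walk Features

A *scenery* is a map $x:\mathbb Z\to\Sigma$ with period $n$. Two sceneries are *equivalent* if they differ by a shift or a reflection. The *record* is the sequence $x(S_0),x(S_1),\dots$, where $S$ is a simple random walk.

A *run* of $x$ is a finite interval with smallest period $p$ and length at least $2p$ that cannot be extended with period $p$. It is *long* if its length is at least $pM/2$. Let $\Lambda(x)$ be the set of lengths of long runs, and let $R(x)=|\Lambda(x)|$. A word $w$ is *aperiodic* if its smallest period exceeds $|w|/M$. Its occurrences are then more than $|w|/M$ apart.

A *table* $c$ assigns a number $c(w,d)$ to each word $w=w_0\cdots w_j$ and each vector of gaps $d\in\mathbb Z_{\ge1}^j$, and it is invariant under reversing both. We call $j$ the *order*. The table $c_x$ gives the frequency with which the letters of $w$ occur with gaps $d$, averaged over $x$ and its reflection. For arbitrary positions $p=(p_0,\dots,p_j)$, we define $c[w,p]$ by sorting the positions and merging equal ones. The value is zero if equal positions carry different letters.

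Three families of linear functions of $c$ will be used. The *marginals* are the numbers
$$\mathbb E\,c[w,(S_{t_0},\dots,S_{t_j})],\qquad 0=t_0\le\dots\le t_j.$$
For $c=c_x$, they are the probabilities of reading $w$ at these times from a uniform start. The *ordered sums* and *folded sums* are
$$\mathsf O_c(w,\lambda)=\sum_{d}c(w,d)\,e^{-\sum_i\lambda_id_i},\qquad
\mathsf U_c(w,\lambda)=\sum_{\substack{p_0=0\\ p_i\ne p_{i-1}}}c[w,p]\,e^{-\sum_i\lambda_i|p_i-p_{i-1}|}.$$

Marginals control folded sums. For real $\lambda>0$, $z=1/\cosh\lambda$ and $S_0=0$, we have
$$e^{-\lambda|d|}=\tanh\lambda\sum_{t\ge0}z^t\Pr(S_t=d).\tag{1}$$
The coefficients sum to $\coth(\lambda/2)\le1+2/\lambda$. Excluding $d=0$ amounts to subtracting $\Pr(S_0=d)$. Suppose that $|c|\le1$ and that all marginals of order at most $k$ with time increments at most $T$ have absolute value at most $\delta$. Then, for orders at most $k$ and real $\lambda_i\ge1/(8n)$,
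$$|\mathsf U_c(w,\lambda)|\le(18n)^k\big(\delta+ke^{-T/(256n^2)}\big).\tag{2}$$

### 2.2 Algorithm

The input consists of $n$, a bound $R\ge R(x)$, and the record. By Observation 1 below, we may assume $R=O(\sqrt n)$. The parameters are
$$k=M^{O(1)},\qquad T=n^2(R+1)M^{O(1)},\qquad \delta=\exp\big(-(R+1)M^{O(1)}\big).$$
Theorem 4 will provide, for a guess $\Lambda$ of the run lengths, a linear function $\Phi_w$ of the table that estimates the frequency of an aperiodic word $w$.

1. Estimate the marginals of order at most $k$ with increments at most $T$ to within $\delta$.
2. By linear programming, find a table $c$ of order at most $k$ whose marginals are within $\delta$ of the estimates. Require it to take values in $[0,1]$ and to have period $n$ in each gap.
3. For each $\Lambda\subseteq\{1,\dots,2n\}$ with $|\Lambda|\le R$, grow a list of words letter by letter up to length $2n$. Keep an extension $w$ if it is not aperiodic or if $\Phi_w(c)>1/(4n)$. Abandon $\Lambda$ if more than $n^3$ words of one length are kept. Otherwise, extend a longest aperiodic word on the list with its smallest period to obtain a candidate $y$.
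4. Output a candidate $y$ that has period $n$, satisfies $R(y)\le R$, and has marginals within $\delta$ of the estimates.

**Asymptotic Runtime.** From any starting node, time averages over $\ell$ steps estimate each marginal with mean squared error $n^{O(1)}/\ell$. There are $n^{O(k)}$ marginals, so $\ell=n^{O(k)}\delta^{-2}$ steps suffice with probability $0.9$. The linear program has size $n^{O(k)}$, and there are $n^{O(R)}$ guesses for $\Lambda$. Together with the time bound in Theorem 4, this gives $\exp((R+1)M^{O(1)})$ in total.

## 3 Expressiveness

A *$\beta$-ring* consists of a cycle, its *backbone*, and a side group at each backbone node. A side group is a connected graph with at most $\beta$ nodes that shares only this node with the rest. Nodes carry labels from $\Sigma$. The isomorphism types of the rooted side groups form the scenery of the ring.

**Theorem 1.**

1. *Given $n$, a bound $R\ge R(x)$ and the record of a walk from any starting node, the algorithm outputs a scenery equivalent to $x$ with probability at least $2/3$. It uses $\exp((R+1)M^{O(1)})$ steps and time.*
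2. *For every $\beta$ there is a constant window size $s$ with the following property. Let $G,H$ be non-isomorphic $\beta$-rings with $n$ backbone nodes, whose sceneries $x,y$ satisfy $R(x),R(y)\le R$. Then the CRaWl features of $\exp((R+1)M^{O(1)})$ backtracking walks of length $n^{3+o(1)}$ distinguish $G$ and $H$.*

*One can always take $R=O(\sqrt n)$, which gives $\exp(n^{1/2+o(1)})$ in both parts.*

We prove the two parts in Sections 3.1 and 3.2. We often use the theorem of Fine and Wilf (1965): a word with periods $p,p'$ and length at least $p+p'$ has period $\gcd(p,p')$.

**Observation 1.** *Runs have length less than $2n$, and $R(x)=O(\sqrt n)$.*

*Proof.* A run with period $p$ and length at least $2n$ has length at least $n+p$. Then all of $x$ has period $p$, and the run is not finite. By Fine and Wilf, two long runs with lengths in $[h,2h)$ overlap in fewer than $8h/M$ positions. Hence there are $O(n/h)$ of them modulo $n$. They also have at most $h$ different lengths. Summing $\min(h,O(n/h))$ over powers of two gives the bound. ∎

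**Distinguishing Graphs.** The CRaWl feature matrix of a walk lists the visited labels. For any two times at most $s$ apart, it also states whether the visited nodes are equal or adjacent. Let $\mathcal X(G)$ be its law for a simple (backtracking) random walk from a uniform node. If $\operatorname{dist}_{TV}(\mathcal X(G),\mathcal X(H))=\gamma$, then $O(\gamma^{-2})$ walks distinguish the graphs with probability $2/3$. This is the meaning of part (2). The test may be any function of the feature matrices, and we make no claim about a particular trained network.

**Observation 2.** *Fix a degree bound and a radius. For a sufficiently large constant window, the indicator that the ball around the current node has a given isomorphism type is a fixed linear combination of probabilities of events. Each event is visible in the features of the next $O(1)$ steps and returns the walker to the current node.*

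*Proof.* Choose $s$ so that every ball has a closed covering walk of length at most $s$. For each feature pattern $\pi$ of a closed walk of length at most $s$, let $\pi(v)$ be its probability from $v$. If these probabilities agree at $v$ and $v'$, each rooted ball embeds in the other as an induced subgraph, so the balls are isomorphic. The vector $(\pi(v))_\pi$ takes finitely many values over all graphs. By interpolation, the indicator is a polynomial in it. Each monomial is the probability of seeing several closed patterns in succession. ∎

This already answers the question that Toenshoff et al. ask about their example. Let $G_n$ consist of two nodes joined by three paths of length $n$. Let $G_n'$ use the lengths $n-1,n,n+1$ instead.

**Theorem 2.** *With a constant window, the features of $O(n^8)$ backtracking walks of length $O(n^2\log n)$ distinguish $G_n$ and $G_n'$.*

*Proof.* Let $L_1,L_2,L_3$ be the path lengths and $z=1/\cosh\lambda$. By gambler's ruin, the return time to the set of branch nodes has generating function $1-\frac13\tanh\lambda\sum_i\tanh(\lambda L_i/2)$. Let $a_t$ be the probability of being at a branch node at both times $0$ and $t$. Then
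$$\sum_ta_tz^t=\frac{2}{3n-1}\cdot\frac{3}{\tanh\lambda\,\sum_i\tanh(\lambda L_i/2)}.$$
At $\lambda=1/n$, the values for the two graphs differ by $\Theta(n^{-2})$, since $\tanh''(1/2)\neq0$. As $1-z=\Theta(n^{-2})$, some $a_t$ with $t=O(n^2\log n)$ differs by $\Omega(n^{-4})$. Observation 2 turns this into total variation distance $\Omega(n^{-4})$. ∎

### 3.1 Proof of Theorem 1 (1)

We first state the two ingredients. The unfolding theorem is proved in Appendix A.

**Theorem 3.** *Let $k\ge2\log n$, let $0<\varepsilon\le1$, and let $c$ be a table with $|c|\le1$. Suppose that $|\mathsf U_c|\le\varepsilon$ for all orders at most $k$ and all real exponents $\lambda_i\ge1/(8n)$. Then, for all orders at most $k$ and all real exponents $\lambda_i\ge1/(2n)$,*
$$|\mathsf O_c|\le\exp(k^{13})\,\varepsilon^{1/(16k)}.$$

Write $\operatorname{freq}_x(w)=c_x(w,(1,\dots,1))$. This number is zero or at least $1/(2n)$. The *mass* of a linear combination is the sum of the absolute values of its coefficients.

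**Theorem 4.** *There is $k=M^{O(1)}$ with the following property. Let $|\Lambda|\le2R$, and let $w$ be aperiodic with $|w|\le2n$. One can sample a linear combination $\Phi_w$ of ordered sums, with orders at most $k$ and real exponents at least $1/(2n)$, such that for each scenery $x$ with $\Lambda(x)\subseteq\Lambda$,*
$$\Pr\Big(|\Phi_w(c_x)-\operatorname{freq}_x(w)|\le\tfrac1{10n}\Big)\ge1-n^{-10}.$$
*The mass of $\Phi_w$ and the sampling time are at most $\exp((R+1)M^{O(1)})$.*

*Proof of Theorem 1 (1).* By Theorem 3, there is $\varepsilon_0=\exp(-(R+1)M^{O(1)})$ with the following property. If the folded sums of two $[0,1]$-valued tables differ by at most $\varepsilon_0$, then every $\Phi_w$ differs on them by at most $1/(10n)$. By (2), we can choose $\delta$ and $T$ so that marginals within $2\delta$ guarantee this.

We claim:

> (∗) If $x,y$ are inequivalent and $R(x),R(y)\le R$, then some folded sum of $c_x-c_y$, of order at most $k$ and with real exponents at least $1/(8n)$, exceeds $\varepsilon_0$ in absolute value.

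Assume that the minimal period $n'$ of $x$ is at least that of $y$. A factor $w$ of $x$ of length $2n'$ has smallest period $n'$, so it is aperiodic. It occurs neither in $y$ nor in its reflection. Theorem 4 with $\Lambda=\Lambda(x)\cup\Lambda(y)$ gives a $\Phi_w$ with $\Phi_w(c_x)-\Phi_w(c_y)\ge3/(10n)$. This proves (∗).

Suppose that Step 1 succeeds. Then $c_x$ is feasible in Step 2, and by (∗) every candidate accepted in Step 4 is equivalent to $x$.

Now consider the guess $\Lambda=\Lambda(x)$. With probability $1-o(1)$, every tested value $\Phi_w(c)$ is within $1/(5n)$ of $\operatorname{freq}_x(w)$. The aperiodic words kept are then exactly the aperiodic factors of $x$ and its reflection. By Fine and Wilf, any other kept word is determined by its length, its longest aperiodic prefix and the next letter. So $O(n^2)$ words of each length are kept. A longest aperiodic one has length at least $2n'$, where $n'$ is the minimal period of $x$. Its periodic extension is equivalent to $x$ and passes Step 4. ∎

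It remains to prove Theorem 4. We first build exact tests from idealized kernels and then approximate the kernels.

A *diagram* is a rooted tree with a set $A_v\subseteq\Sigma$ at each node and a kernel $K_e\in\ell^1(\mathbb Z)$ on each edge. Its value at position $t$ is
$$\sum_{p:\ p_{\rm root}=t}\ \prod_v\mathbf 1[x(p_v)\in A_v]\prod_{e=(u,v)}K_e(p_v-p_u).$$
A *statistic of size $k$* is a signed sum of at most $n^k$ diagrams with at most $k$ edges each. Sizes add under products. Summing $n^{O(1)}$ statistics adds $O(1)$ to the size, and so does filtering, $(Kf)(t)=\sum_dK(d)f(t+d)$.

A *cutoff at scale $L$* for an interval $I\subseteq[-3L,3L]$ is a kernel with values in $[0,1]$ that equals $1$ on $I$ and $0$ at distance at least $L/M^3$ from $I$. The exact construction works for any choice of the remaining values.

**Lemma 1.** *Let $\rho\ge L/(2M^2)$. Let $f_1,\dots,f_q$, with $q\le n^2$, be statistics of size $k$. Suppose that on $x$ each $f_i$ is $\{0,1\}$-valued and its ones are more than $\rho$ apart. Let $|o_i|\le2L$ be integer offsets. One can sample a statistic $g$ of size $O(k\log^4n)$ such that, with probability at least $1-\exp(-\log^2n)$, the following hold for all $t$:*

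- *$g(t)=1$ if every $f_i$ vanishes within distance $\rho/2$ of $t+o_i$;*
- *$g(t)=0$ if $f_i(t+o_i)=1$ for some $i$.*

*Proof.* For $0\le j\le\lceil2\log_2n\rceil$, let $\chi_{ij}$ be a cutoff for the interval of radius $jL/M^3$ around $o_i$. It is supported within distance $\rho/2$ of $o_i$. For each $j$ and each $h\le 2\log_2n+2$, draw $O(\log^2n)$ random sets $B\subseteq\{1,\dots,q\}$, including each index with probability $2^{-h}$. Let $g$ be the product of all the factors
$$1-\sum_{i\in B}\chi_{ij}f_i.$$
The first assertion is immediate.

For the second, let $N_j$ count the indices $i$ for which $f_i$ has a one within distance $jL/M^3$ of $t+o_i$. Since $1\le N_j\le n^2$, some $j$ satisfies $N_{j+1}\le2N_j$. Choose $h$ with $1/4<2^{-h}N_{j+1}\le1/2$. With probability at least $1/16$, the set $B$ contains exactly one of the $N_{j+1}$ indices, and this index is among the $N_j$. The factor is then exactly zero. Repetition and a union bound over $t\bmod n$ finish the proof. ∎

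*Proof of Theorem 4.* A statistic $f$ *detects* a word $w$ if, for some anchor $0\le\alpha<|w|$, the value $f(t+\alpha)$ is the indicator that $w$ occurs at $t$. Below, offsets between statistics are measured between their anchors.

We detect aperiodic words by induction on $L=|w|$. If $L\le M^3$, we use a path diagram with the kernel $\mathbf 1[d=1]$. Otherwise, put $r=\lfloor L/M\rfloor$ and $\rho=r/M$. By induction, we have a detector $f_u$ for each aperiodic word $u$ of length $r$. Call a word $z$ of length $r-1$ *repetitive* if its smallest period is at most $\rho$. By Fine and Wilf, a one-letter extension of $z$ is aperiodic unless $z$ is repetitive and the letter continues its period.

*Step 1: words that cross a run.* Let $z$ be repetitive with smallest period $p$, and let $z_m$ be its periodic extension to length $m$, where $r-1\le m\le L$. Let $b$ be a letter such that $bz$ does not have period $p$. For any letter $a$, we detect $v=bz_ma$.

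Suppose that $bz$ occurs at $t$. Then a long run starts at $t+1$, with some length $m_*\in\Lambda$. Let $a_*$ be the letter after it. The indicator of $v$ at $t$ is a function $\psi(m_*,a_*)$. It is zero for $m_*<m$ and has a constant value $\psi_\infty$ for $m_*>m$.

An *end word* consists of the last $r$ letters of $z_{m'}a'$, where $a'$ breaks the period. End words are aperiodic, and there are at most $p|\Sigma|$ of them. Say that an occurrence is *at length $m'$* if its last letter is at $t+m'+1$. Exactly one end word occurs at length $m_*$. None occurs at a length in $[p,m_*)$, since its break would lie inside the run. None occurs at a length in $(m_*,m_*+3\rho]$, since its periodic part would contain the break of the run.

Apply Lemma 1 to the end words of $z_{m'}a'$ at the lengths $r-1\le m'\le m-\rho$. The resulting statistic $g$ is $0$ if $m_*\le m-\rho$ and $1$ if $m_*\ge m$. Next, define
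$$h=\psi_\infty+\sum_{u\text{ end word}}\ \sum_{m'}\chi_u(m')\,\kappa_u(m')\,\mathbf 1[u\text{ occurs at length }m'].$$
Here $\chi_u$ is a cutoff for $|m'-m|\le\rho$, supported on $|m'-m|\le2\rho$. If $u$ ends in the letter $a'$, we require $\kappa_u(m')=\psi(m',a')-\psi_\infty$ for those $m'\in\Lambda$ that lie in this support. Each inner sum is a filtered copy of $f_u$. If $m_*>m-\rho$, only the end of the run itself can contribute, so $h=\psi(m_*,a_*)$. Therefore $f_{bz}\,g\,h$ detects $v$.

Only $2R$ values of $\kappa_u$ are prescribed. Let $d$ be the signed distance between the anchors. On each side of $d=0$, we take $\kappa_u$ to be the Lagrange polynomial in $e^{-|d|/L}$. The nodes are $\Omega(1/L)$ apart, so its mass is $n^{O(R+1)}$.

*Step 2: general aperiodic words.* The word $w$ has an aperiodic factor $u=w[i,i+r)$, since otherwise all of $w$ would have a period of at most $\rho$. For each position $e\ge i+r$ of $w$ and each letter $a\ne w_e$, we define a *witness* ending at $e$. Let $z=w[e-r+1,e)$.

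- If $z$ is not repetitive, the witness is the aperiodic word $za$.
- Otherwise, extend $z$ to the left within $w$, with the same period, to a maximal factor $w[e',e)$. Since $u$ is aperiodic, $e'>i$. The witness is $w[e'-1,e)a$, which Step 1 detects.

We define witnesses to the left of $u$ symmetrically.

Each witness shares with $w$, at its intended position, a factor whose occurrences are more than $\rho$ apart. Its own occurrences are therefore more than $\rho$ apart. Moreover, where $w$ occurs, no witness occurs within distance $\rho$ of its intended position. Conversely, suppose that $u$ occurs at its position but $w$ does not. Then the first mismatch on one side of $u$ produces a witness exactly at its intended position. So $f_u$, multiplied by the statistic of Lemma 1 for all witnesses, detects $w$.

Each level multiplies the size by $O(\log^8n)$, and there are $O(\log n/\log M)$ levels. The final size is
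$$k=M^3(\log n)^{O(\log n/\log M)}=M^{O(1)}.$$
The recursion calls Lemma 1 at most $\exp(o(\log^2n))$ times. With probability at least $1-n^{-10}$, it is thus correct on both $x$ and its reflection.

*Step 3: exponential kernels.* Let $P\ge\log^2n$ be an integer and $\nu=PM^7$. For an interval $I$, let $Y_\pm$ be the set of numbers $e^{-u/L}$ with $u\ge0$ and $\operatorname{dist}(\pm u,I)\le L/(2M^3)$. For $d\ne0$, define
$$\tilde\chi(d)=\Pr\big(\operatorname{Bin}(\nu,e^{-|d|/L})/\nu\in Y_{\operatorname{sign}d}\big).$$
On each side, this is a polynomial in $e^{-|d|/L}$ of mass at most $3^\nu$ with no constant term. We choose our cutoff $\chi$ by rounding $\tilde\chi$ to $1$ or $0$ wherever the definition of a cutoff prescribes the value. At $d=0$ both kernels get the same admissible value. By Hoeffding's inequality, each rounding error is at most $2e^{-\Omega(\nu/M^6)}$. For $|d|\ge10L$, it is at most $e^{-\Omega(\nu|d|/L)}$. Hence $\|\chi-\tilde\chi\|_1\le e^{-P}$. Similarly, $\mathbf 1[d=1]$ is within $e^{-P}$ of $e^{-(P+1)(d-1)}\mathbf 1[d\ge1]$.

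All kernels have $\ell^1$-norm $n^{O(R+1)}$. Replacing them by their approximations changes the detector by at most $n^{O((R+1)k)}e^{-P}$. This is at most $1/(10n)$ for some $P=(R+1)M^{O(1)}$.

Finally, expand each kernel into one-sided exponentials and a multiple of $\mathbf 1[d=0]$. Split each diagram according to the letters and the relative order of its nodes. Average over $t$, and over $x$ and its reflection. Each resulting term is an ordered sum, in which the exponent of a gap is the sum of the exponents of the edges crossing it. This is at least $1/(2n)$. The total mass and the number of terms are at most $\exp((R+1)M^{O(1)})$. ∎

### 3.2 Proof of Theorem 1 (2)

A node lies off the backbone exactly if deleting some other node leaves it in a component with fewer than $\beta$ nodes. So backbone membership and the type of a side group are determined by balls of bounded radius. By Observation 2, multiplication by any bounded function of these data is a combination of feature events of mass $O(1)$. If $|G|\ne|H|$, the probabilities of starting on the backbone differ by $\Omega(1/n)$, and we are done. Assume now that $|G|=|H|$.

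Let $P_G$ and $P_0$ be the transition matrices of $G$ and of the bare backbone. Let $r_z(v)$ be the generating function of a step from $v$ into its side group, followed by the first return to $v$. Then $r_1(v)=1-2/\deg v$, and
$$\tfrac12\deg v\,(1-r_z(v))=1+(1-z)V(v),\qquad 0\le V\le C=C(\beta).$$
Eliminating the side groups shows that the backbone block of $(I-zP_G)^{-1}$ is $Y\operatorname{diag}(\deg/2)$, where
$$Y=\big(I-zP_0+(1-z)V\big)^{-1}.$$
The matrix $Y$ is nonnegative and satisfies $(1-z)Y(1+V)\mathbf 1=\mathbf 1$. Therefore $\|(1-z)YV\|_\infty\le C/(C+1)$, and
$$(I-zP_0)^{-1}=\sum_{j\ge0}\big((1-z)YV\big)^jY.$$

Insert this series into (1) and truncate it after $p$ terms. Every folded sum in (∗) becomes a combination of probabilities of feature events, up to an error $n^{O(k)}e^{-\Omega(p)}$. The combination is the same for $G$ and $H$, and its mass is $n^{O(k)}e^{O(pk)}$. Each term involves at most $pk$ geometric waiting times of mean $O(n^2)$.

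Let $\gamma$ be the total variation distance of the features at walk length $\ell\ge n^2p^2k^2$. The sceneries of $G$ and $H$ are inequivalent, so (∗) gives
$$\varepsilon_0\le n^{O(k)}\Big(e^{-\Omega(p)}+e^{O(pk)}\big(\gamma+e^{-\Omega(\ell/(n^2pk))}\big)\Big).$$
Choose $p=(R+1)M^{O(1)}$ and then $\ell=O(n^2p^2k^2)\le n^{3+o(1)}$ so that the two error terms total at most $\varepsilon_0/2$. It follows that $\gamma\ge\exp(-(R+1)M^{O(1)})$. ∎

## 4 Conclusion

Over a fixed alphabet, a walker without a sense of direction can read every labeled cycle of known length in subexponential time. Constant-window CRaWl features distinguish rings of equal length with bounded side groups within the same sample bound.

We have not shown that the exponent $1/2$ is optimal. It comes from the interpolation that reads the exact length of a run. Whether $\exp(n^{o(1)})$ steps suffice for sceneries with many run lengths is left open.

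## A Proof of the Unfolding Theorem

A folded sum splits into ordered sums, one for each relative order of its points. Call the step from $p_{i-1}$ to $p_i$ a *link*. In each ordered sum, the exponent of a gap is the sum of the exponents of the links that cross it. Most orders at least double some exponent, and a weighted norm makes them negligible. The remaining orders reflect nested clusters of points. We invert their contribution by induction on the clusters.

### A.1 Weighted Spaces

All implied constants in this appendix are absolute, and $k$ is large. Put $\Gamma=k^9$ and $N=8\Gamma n$, so that $\log(2N)\le k$. Define
$$\sigma(\lambda)=\min(\Re\lambda,1),\qquad\tau(u)=2k-\log(1+1/u),$$
$$\Omega=\{\lambda\in\mathbb C:\ \Re\lambda>1/N,\ |\Im\lambda|<\Re\lambda\cdot\tau(\Re\lambda)\}.$$
Since $\tau$ increases, $\Omega$ is closed under addition. On $\Omega$ we have $|\lambda|\le3k\Re\lambda$. Sums also keep a margin from the boundary: for $\lambda,e\in\Omega$ with $\Re e\le\Re\lambda$ and an integer $j\ge1$,
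$$\lambda+je+\zeta\in\Omega\qquad\text{whenever }|\zeta|\le j\sigma(e)/(10k).\tag{3}$$
Indeed, with $u=\Re e$, the slack in the inequality for $|\Im(\lambda+je)|$ is at least $ju(\tau(2u)-\tau(u))\ge j\sigma(e)/4$, and $u\tau(u)$ is $(2k+1)$-Lipschitz.

We use the weight
$$\Psi(\lambda)=\prod_v\big(e^{\Re\lambda_v}-1\big)^\Gamma.$$
The logarithmic derivative of each factor is at least $\Gamma/\sigma(\lambda_v)$. Doubling $\Re\lambda_v$ multiplies the factor by at least $2^\Gamma$.

Let $\mathcal T$ be a binary tree with $t\le k$ inner nodes. A *layout* is an order of its leaves in which every subtree is an interval. In a layout, each inner node $v$ owns the gap between its two subtrees. For $u_0\ge1/N$, consider the domain of all $\lambda\in\Omega^t$ whose real parts exceed $u_0$ and strictly increase from parent to child. Let $\mathcal H_{\mathcal T}(u_0)$ be the Banach space of families $F=(F_\xi)$ of holomorphic functions on this domain, indexed by layouts, with norm $\|F\|=\sup\Psi(\lambda)|F_\xi(\lambda)|$.

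Read a layout $\pi$ as an itinerary through the leaves. The link between the two subtrees of $v$ has exponent $\lambda_v$. Add a link with exponent $a$ from $-\infty$ to the first leaf, and a link with exponent $b$ from the last leaf to $+\infty$. Place the leaves according to another layout $\xi$, and let $\lambda^{\pi,\xi}_v$ be the sum of the exponents of the links crossing gap $v$. Define
$$(A(a,b)F)_\pi(\lambda)=\sum_\xi F_\xi(\lambda^{\pi,\xi}).$$
We use this operator when $a,b\in\Omega\cup\{0\}$ have real parts at most $u_0$. We also use it when one of them, say $b$, lies in $\Omega$ with $\Re b\le u_0$, and $|a|\le\sigma(b)/(10k)$.

In both cases, $\lambda\mapsto\lambda^{\pi,\xi}$ preserves the domain and decreases no real part. To see this, note that gap $v$ is crossed by link $v$, and otherwise only by ancestral or external links. It is crossed an odd number of times. So if the small link $a$ crosses it, then so does a third link, and (3) applies. Next, let $v$ be a child of $v'$. The leaves between their gaps form a subtree, and exactly two links leave this subtree. Hence
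$$\lambda_v^{\pi,\xi}-\lambda_{v'}^{\pi,\xi}=\lambda_v\pm e,$$
where $e$ is the exponent of an ancestral or external link. The real part is positive, as required.

Let $J$ reverse all layouts. Then $JA(a,b)J=A(b,a)$. Let $S_e$ be the operator that adds $e$ to all arguments of a function.

### A.2 Inverting the Reflections

**Lemma 2.** *Let $a,b\in\Omega\cup\{0\}$ have real parts at most $u_0$ and not both be zero. Then $A(a,b)$ is invertible on $\mathcal H_{\mathcal T}(u_0)$, and $\|A(a,b)^{-1}\|\le(2N)^t$. Moreover, if $b\ne0$, then for every complex $a$ with $|a|\le\sigma(b)/(20k)$,*
$$\|A(0,b)^{-1}A(a,b)-I\|\le tk^3\,|a|/\sigma(b).\tag{4}$$

*Proof.* We use induction on $t$. For a leaf, $A$ is the identity.

Let $\mu$ be the exponent at the root, and write $\|F\|_\mu$ for the weighted supremum at fixed $\mu$. Split $A=D+K$ according to whether $\xi$ and $\pi$ order the two subtrees of the root in the same way. At fixed $\mu$,
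$$D(a,b)=A_1(a,\mu)\otimes A_2(\mu,b).$$
The factors act on the variables of the first and second subtree of the itinerary, with $u_0=\Re\mu$. By induction, $\|D^{-1}\|\le(2N)^{t-1}$. This inverse preserves holomorphy in $\mu$: near a given point we can restrict both subtrees to a fixed $u_0>\Re\mu$, and the inverse of a holomorphic family of invertible operators is holomorphic.

Reflecting a layout preserves the gaps crossed by each internal link. It replaces the gaps crossed by an external link by their complement. Therefore
$$K(a,b)=D(-a,-b)\,JS_{a+b}\qquad\text{if }|a|,|b|\le\sigma(\mu)/(10k).\tag{5}$$

*Invertibility.* Put $Z=D(a,b)^{-1}K(a,b)$ and $\eta=\Re(a+b)/\sigma(\mu)>1/N$. Every term of $K$ moves $\mu$ to $\mu+a+b$, which gains a factor $e^{-\Gamma\eta/3}$ from the weight. We claim that
$$\|(Z-JS_{a+b})F\|_\mu\le k^6\eta\,e^{-\Gamma\eta/6}\|F\|.\tag{6}$$
If $\eta\le k^{-6}$, then $|a|,|b|\le3k\eta\sigma(\mu)$. By (4) for the subtrees, $D(a,b)^{-1}D(-a,-b)=I+O(k^5\eta)$, and (6) follows from (5). If $\eta>k^{-6}$, then $\Gamma\eta>k^3$, and the crude bound $((4N)^k+1)e^{-\Gamma\eta/3}$ suffices.

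From (6) we obtain $\|ZF\|_\mu\le(1-g)\|F\|$, where $g=1-e^{-\Gamma\eta/12}\ge1/(2N)$. Thus $I+Z$ is invertible. The identity $X=F-ZX$ for $X=(I+Z)^{-1}F$ gives
$$\|(I+Z)^{-1}F\|\le\sup_\mu\|F\|_\mu/g.\tag{7}$$
Since $A=D(I+Z)$, the first assertion follows.

*Dependence on $a$.* Now take $Z,\eta,g$ for the pair $(0,b)$, and put $\theta=|a|/\sigma(b)$. The operator in (4) equals $(I+Z)^{-1}(B_1+B_2+B_3)$, where
$$B_1=D(0,b)^{-1}D(a,b)-I,\qquad B_2=J(S_{b+a}-S_b),$$
$$B_3=D(0,b)^{-1}\big(K(a,b)-K(0,b)\big)-B_2.$$

By induction, the norm of $B_1$ at $\mu$ is at most $(t-1)k^3\theta\min(\eta,1)$. By concavity, $\min(\eta,1)/g\le1/(1-e^{-\Gamma/12})$. So by (7), $B_1$ contributes at most $((t-1)k^3+1)\theta$.

For $B_2$, apply the Schwarz lemma on the discs (3). On the $j$-th disc the weight gains at least a factor $e^{-j/N}$, so
$$\|S_{jb+a}-S_{jb}\|\le20k\theta\,e^{-j/N}/j.$$
Consequently,
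$$X=(I+JS_b)^{-1}B_2=\sum_{j\ge1}(-1)^{j-1}J^j(S_{jb+a}-S_{jb})$$
has norm $O(k\theta\log N)=O(k^2\theta)$. We have
$$(I+Z)^{-1}B_2=X-(I+Z)^{-1}(Z-JS_b)X.$$
The factor in (6) is at most $g$. By (7), $B_2$ contributes at most $2\|X\|=O(k^2\theta)$.

For $B_3$, first let $\eta\le k^{-6}$. By (5) and induction,
$$D(0,b)^{-1}K(a,b)=(I+E_1)(I+E_2)JS_{a+b},\qquad\|E_1\|\le k^4\theta\eta,\quad\|E_2\|\le3k^5\eta,$$
where $E_2$ does not depend on $a$. Thus $B_3=E_1(I+E_2)JS_{a+b}+E_2B_2$ has norm $O(k^6\eta\theta)=O(g\theta)$ at $\mu$. If $\eta>k^{-6}$, the Schwarz lemma in $a$ bounds this norm by $20k\theta((4N)^k+1)e^{-\Gamma\eta/6}\le g\theta$. By (7), $B_3$ contributes $O(\theta)$.

The total is $((t-1)k^3+O(k^2))\theta\le tk^3\theta$. ∎

### A.3 Proof of Theorem 3

Let $\omega_j$ be the supremum of $\Psi(\lambda)|\mathsf O_c(w,2\Gamma\lambda)|$ over all $w$ of order $j$ and all $\lambda\in\Omega^j$. Let $\upsilon$ be the same supremum for $\mathsf U_c$, over all orders at most $k$. Summing geometric series bounds both weighted expressions by $2^ke^{-\Gamma\sum_i\Re\lambda_i}$, so the suprema are finite.

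*Bounding $\upsilon$.* If all exponents have real part at least $1/(8n)$, then $|\mathsf U_c|\le(16n)^k$. For $\lambda\in\Omega^j$, write
$$2\Gamma\lambda_i=\tfrac1{8n}+r_ie^{\mathrm i\varphi_i},\qquad r_i>0,\quad|\varphi_i|\le\varphi:=\tfrac\pi2-\tfrac1{5k}.$$
Evaluate $\mathsf U_c$ at the exponents $1/(8n)+r_ie^{\zeta\varphi_i/\varphi}$. This function of $\zeta$ is bounded by $(16n)^k$ on the strip $0\le\Im\zeta\le\pi/2$, and by $\varepsilon$ on the real axis. The three-lines theorem at $\zeta=\mathrm i\varphi$ gives $|\mathsf U_c(w,2\Gamma\lambda)|\le(16n)^k\varepsilon^{1/(8k)}$. Multiply by $\Psi(\lambda)\le e^{\Gamma\sum_i\Re\lambda_i}$ and take the geometric mean with the previous bound. This yields
$$\upsilon\le e^{k^2}\varepsilon^{1/(16k)}.$$

*Bounding $\omega_j$.* We have $\omega_0\le\upsilon$. For $j\ge1$, fix a tree $\mathcal T$ with $j$ inner nodes and letters at its leaves. Let $F_\xi(\lambda)$ be the ordered sum of these letters in layout $\xi$, with exponents $2\Gamma\lambda$. Every vector with distinct real parts lies in the domain of some tree, obtained by splitting recursively at the smallest real part. By continuity, $\omega_j$ is the maximum of $\|F\|$ in $\mathcal H_{\mathcal T}(1/N)$ over all these choices.

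Tables are invariant under reversal, so $JF=F$. By (5), $A(0,0)F=2D(0,0)F$. Lemma 2 for the two subtrees gives
$$\|F\|\le(2N)^k\|A(0,0)F\|.$$
Now $(A(0,0)F)_\pi$ is the part of the folded sum with itinerary $\pi$ in which the points are ordered by a layout. There are at most $(k+1)^{k+1}$ other terms, and they are of two kinds.

Suppose first that the points are distinct but do not form a layout. Any $i$ links cross at least $i$ gaps. By Hall's theorem, we can match each link to a gap that it crosses. List the links by decreasing real part. If the first $i$ links crossed exactly $i$ gaps for every $i$, the order would be a layout. So consider the first link that crosses two gaps not crossed by earlier links. One of these gaps is matched to a later link, and the real part of its exponent is at least twice that of its match. The weighted term is therefore at most $2^{-\Gamma}\omega_j$.

Suppose next that some points coincide. The term is then zero or an ordered sum of lower order, with exponents $2\Gamma\lambda'$. Every link crosses a gap, so $\sum\Re\lambda'\ge\sum\Re\lambda$. This implies $\Psi(\lambda)\le(2N)^{\Gamma k}\Psi(\lambda')$.

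Altogether,
$$\omega_j\le(2N)^k\Big(\upsilon+(k+1)^{k+1}\big(2^{-\Gamma}\omega_j+(2N)^{\Gamma k}\max_{i<j}\omega_i\big)\Big).$$
The coefficient of $\omega_j$ on the right is less than $1/2$. Absorbing it and using induction on $j$ gives $\omega_j\le\exp(O(k^{12}))\,\upsilon$.

Finally, a real exponent of at least $1/(2n)$ has the form $2\Gamma\lambda$ with $\lambda\in\Omega$, and $\Psi\ge N^{-\Gamma k}$ on $\Omega^j$. Hence $|\mathsf O_c|\le\exp(k^{13})\,\varepsilon^{1/(16k)}$. ∎
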